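# Information Fusion Without Ground Truth: True-Error Guarantees from a Physical Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider three or more parameters that obey a known physical law and are observed through sensors with unknown error distributions. Their actual values are never available. Earlier fusion methods bound the violation of the law by the fused estimates. In this paper we bound their true mean squared error.

The law is assumed Lipschitz and uniformly increasing in each parameter. The states have a density satisfying mild regularity conditions, and the sensors of different parameters err independently. Each parameter is fused from its own readings, which may be biased, nonlinear and noisy.

We show that violation is equivalent to true error, for all such sensors and all fusers with variance bounded below, exactly when the system is *rigid*. This means that it has no nontrivial coordinatewise symmetry, finite or infinitesimal, compatible with the prior information. Suppose that the system is rigid, and that the gradient of the law and certain state densities are $\alpha$-Hölder. From a sample of size $3s$ without ground truth, we then obtain with high probability a fuser of true error $R^*+O((R^*)^{1+\alpha}+d\ln s/s)$, where $R^*$ is the least error in a class of pseudo-dimension $d$. No method can improve the order of the term $(R^*)^{1+\alpha}$ in the worst case. The van der Waals law at supercritical pressures is rigid without calibration, whereas the ideal gas law is not.

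**Keywords and Phrases:** Physical systems and laws, information fusion, self-calibration, rigidity, finite sample results.

## 1 Introduction

We consider a physical system in which each parameter is observed by several sensors, and the readings are to be fused into one estimate per parameter. If actual parameter values were available, a fuser could be trained by regression. Rao, Reister and Barhen [14, 15] proposed to use a physical law in their place, by choosing the fuser that violates the law least. The same principle has since been used to train neural networks [17] and to calibrate instruments [16].

The guarantees in [14, 15] concern the expected violation of the law. Small violation need not mean small error, because errors in different parameters can cancel. It is suggested in [15] that cancellation is unlikely for complicated laws. A fuser that minimizes violation, however, searches for cancellations, and in Example 5 of [15] it finds one. The question is therefore when a law can take the place of ground truth, and at what cost in accuracy.

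Results on true error are known for particular kinds of sensors:

- Unknown gains can be recovered, up to scale, under linear constraints [3].
- Noise-free nonlinear distortions can be recovered, up to affine maps, under a sum constraint [12].
- Unknown additive noise with independent coordinates can be deconvolved from suitably dependent signals [8].
- An independent unbiased reading can replace a label [10].
- For finitely many labels, classification error can be bounded in terms of the violation of an unambiguous constraint [19].

We know of no earlier result that compares fusion by a nonlinear law with supervised fusion, in true error, for continuous parameters and sensors with no prescribed error model.

We give such a comparison for laws that are Lipschitz and uniformly increasing in each of $n\ge3$ parameters. The states are random, and the sensors of different parameters err independently (Conditions A1–A3 below). Each parameter is fused from its own readings. There are three main results.

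1. Among fusers with variance bounded below, violation and true error are equivalent for all sensors if and only if the system is rigid (Theorem 1). Rigidity does not involve the sensors. Knowledge of finitely many moments makes a system rigid, unless a decreasing symmetry preserves all its marginal distributions.
2. For rigid systems, the least-violation fuser has true error $O(R^*)$ plus a sampling term, where $R^*$ is the least true error in the fuser class. Two further steps give $(1+o(1))R^*$, as $R^*\to0$, for continuously differentiable laws. They give $R^*+O((R^*)^{1+\alpha})$ under an $\alpha$-Hölder condition on the gradient and the state densities. The sampling term has the usual order of supervised regression (Theorem 2).
3. Under that Hölder condition, an excess of order $(R^*)^{1+\alpha}$ is unavoidable in the worst case, even with unlimited data (Theorem 3).

When $\alpha=1$, the price of having no ground truth is thus the square of the best mean squared error.

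In Section 2 we formulate the problem. We relate violation to true error in Section 3, and present the fuser and the lower bound in Section 4. We treat the van der Waals gas in Section 5.

## 2 Physical Systems and Laws

The state is $p=(p_1,\dots,p_n)\in(0,1)^n$, with $n\ge3$, and it satisfies a known law $L(p)=0$. Let $m_i$ collect all readings of $p_i$ and all estimates computed from them. It may take values in any measurable space. We write $x_{-i}$ for $x$ with coordinate $i$ removed, $|\cdot|$ for the Euclidean norm, and $\|X\|=(E|X|^2)^{1/2}$. The following conditions hold throughout.

**A1 (law).** The function $L$ is defined on $\mathbb R^n$. Increasing any one coordinate by $t>0$ increases $L$ by an amount between $t/\Lambda$ and $\Lambda t$.

**A2 (states).** The distribution $\mu$ of $p$ is carried by a connected, relatively open subset $\Sigma$ of $\{x\in(0,1)^n:L(x)=0\}$ that projects onto $(0,1)$ in each coordinate. It has a density with respect to surface measure that is locally bounded away from zero on $\Sigma$. The function $L$ is almost surely differentiable at $p$, and we write $a=\nabla L(p)$. For $i\ne j$, the pair $(p_i,p_j)$ has a square-integrable density $q_{ij}$ with respect to the product $\mu_i\times\mu_j$ of its marginals.

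**A3 (sensors).** Given $p$, the variables $m_1,\dots,m_n$ are independent, and the distribution of $m_i$ depends only on $p_i$.

Readings of the same parameter may be arbitrarily dependent. Neither $\mu$ nor the sensor distributions are known.

By A1, the law can be solved for each parameter as $p_i=G_i(p_{-i})$. The slopes of $G_i$ in each variable lie in $[-\Lambda^2,-\Lambda^{-2}]$. By A2, each $\mu_j$ is equivalent to Lebesgue measure on $(0,1)$, and $p_{-i}$ has a density $r_i$ with respect to $\prod_{j\ne i}\mu_j$. Our sharpest bound uses one more condition, for some $\alpha\in(0,1]$.

**H$_\alpha$.** The gradient $\nabla L$ is $\alpha$-Hölder on $\mathbb R^n$, and each $r_i$ is $\alpha$-Hölder on $[0,1]^{n-1}$.

We write $\|\cdot\|_\alpha$ for the supremum norm plus the $\alpha$-Hölder seminorm.

Fix a smooth function $\tau$ with $\tau(x)=x$ on $[0,1]$, with $0\le\tau'\le1$, and with $\tau'=0$ outside a slightly larger interval. A smooth law with positive partial derivatives near the unit cube has the extension $L(\tau(x_1),\dots,\tau(x_n))+\sum_i(x_i-\tau(x_i))$, which satisfies A1. Other ranges and signs are handled by rescaling and reversing the parameters.

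**Example 1:** Let $L$ satisfy A1 and have an $\alpha$-Hölder gradient. Suppose it is negative at the vertices of the cube adjacent to $(0,\dots,0)$, and positive at those adjacent to $(1,\dots,1)$. Let $\Sigma$ be its whole zero set in the open cube. This set is connected, since the curves $t\mapsto(t^{\gamma_1},\dots,t^{\gamma_n})$, with $\gamma$ in the open simplex, fill the cube and each cross $\Sigma$ once.

Let $\mu$ have density $\rho_0(p)\prod_iw(p_i)$, where $w(x)=\max\{x(1-x),0\}$ and $\rho_0$ is $\alpha$-Hölder and bounded away from zero. Then $p_{-i}$ has Lebesgue density $H_i(y)\prod_{j\ne i}w(y_j)$, where $H_i=w(G_i)\,\rho_0|\nabla L|/\partial_iL$ is $\alpha$-Hölder. By integration, $p_j$ has density $wz_j$ with $z_j$ also $\alpha$-Hölder.

By the vertex condition, for every $x\in[0,1]$ the law has a solution with coordinate $j$ equal to $x$ and all others in $(0,1)$. Hence $z_j>0$ on $[0,1]$. Since $r_i=H_i/\prod_{j\ne i}z_j$, both A2 and H$_\alpha$ hold. If $w$ is replaced by the indicator of $(0,1)$, the same computation gives bounded $r_i$, so A2 still holds. $\square$

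A *composite fuser* is $f=(f_1(m_1),\dots,f_n(m_n))$, with values in $[0,1]^n$. Its *true error* is
$$R(f)=\|f-p\|^2 .$$

**Example 2:** A constant fuser with value in $\Sigma$ never violates the law. There can also be less obvious cancellations. If the law is $p_3=p_1p_2$, then sensors that report $p_i^\lambda$ satisfy it exactly, and cannot be told apart from exact sensors observing another state. With two parameters, any distortion of one could be matched by a distortion of the other, which is why we take $n\ge3$. Without A3, the sensors could jointly report any wrong point of $\Sigma$. $\square$

To exclude constant fusers, we assume that a number $v>0$ is known with $\operatorname{Var}(p):=\|p-Ep\|^2\ge3v$. We also allow *calibration*, in the form of a known $C^2$ map $\chi:\mathbb R^n\to\mathbb R^k$ with $E\chi(p)=0$. A known mean is an example, and $k=0$ means no calibration. The *violation* of $f$ is
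$$V(f)=\|L(f)\|^2+|E\chi(f)|^2 .$$
It can be estimated from the readings alone.

Let $\mathcal H=\bigoplus_iL^2(\mu_i)$. For $b\in\mathcal H$ write $b(p)=(b_1(p_1),\dots,b_n(p_n))$, and define
$$Ab=a\cdot b(p),\qquad Bb=E[\chi'(p)\,b(p)],$$
where $\chi'$ is the Jacobian matrix.

A *symmetry* is a tuple $\Phi=(\varphi_1,\dots,\varphi_n)$ of measurable maps $(0,1)\to[0,1]$ with $L(\Phi(p))=0$ almost surely. An *infinitesimal symmetry* is an element $b\in\mathcal H$ with $Ab=0$. Functions that agree almost everywhere are identified. The system $(L,\mu,\chi,v)$ is **rigid** if the following two conditions hold.

**R1.** The identity is the only symmetry with $E\chi(\Phi(p))=0$ and $\operatorname{Var}(\Phi(p))\ge v$.

**R2.** Zero is the only infinitesimal symmetry with $Bb=0$.

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $(L,\mu,\chi,v)$, but not on the sensors, the fusers, the sample size or the confidence level.

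## 3 Law Violation and True Error

Since $L$ and $\chi$ are Lipschitz on the cube, we always have $V(f)\le CR(f)$. The following theorem determines when the reverse inequality holds. It is modeled on the rigidity estimates of elasticity [7].

**Theorem 1** *Assume A1 and A2. The system is rigid if and only if there is a constant $K$ such that*
$$R(f)\le K\,V(f)\tag{3.1}$$
*for all sensors satisfying A3 and all composite fusers with $\operatorname{Var}(f)\ge v$.*

The proof has a global part and a local part. The global part shows that neither random nor rapidly oscillating errors can cancel.

**Lemma 1** *Let $f^1,f^2,\dots$ be composite fusers, each with its own sensors, such that $\|L(f^l)\|\to0$. Then $\|f^l-\Phi(p)\|\to0$ along a subsequence, for some symmetry $\Phi$.*

**Proof:** Pass to a subsequence along which $(p,f^l)$ converges in distribution to some $(p,U)$. Then $L(U)=0$ almost surely. Let $\nu_j(\cdot\mid p_j)$ be the conditional distribution of $U_j$ given $p_j$.

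For continuous $\xi_j$ on $[0,1]^2$, put
$$\xi_j^l(x)=E[\xi_j(p_j,f_j^l)\mid p_j=x],\qquad \xi_j^\infty(x)=\int\xi_j(x,u)\,\nu_j(du\mid x).$$
The functions $\xi_j^l$ are uniformly bounded, and converge to $\xi_j^\infty$ when integrated against continuous functions. Products of continuous functions of one variable span a dense subspace of $L^1(\prod_{j\ne i}\mu_j)$. Hence $\prod_{j\ne i}\xi_j^l$ converges to $\prod_{j\ne i}\xi_j^\infty$ when integrated against $r_i$. By A3, this gives
$$E\prod_{j\ne i}\xi_j(p_j,U_j)=E\prod_{j\ne i}\xi_j^\infty(p_j).$$
Since $p_{-i}$ determines $p$, any $n-1$ of the $U_j$ are independent given $p$, with distributions $\nu_j(\cdot\mid p_j)$.

Fix $p$ outside a null set. Let $u_j^-\le u_j^+$ be the least and greatest points of the support of $\nu_j(\cdot\mid p_j)$. The conditional support of $U_{-i}$ is a product, and $U_i=G_i(U_{-i})$ with $G_i$ continuous and decreasing. Therefore $u_i^-=G_i(u^+_{-i})$ and $u_i^+=G_i(u^-_{-i})$. Using the first identity for $i=1$ and the second for $i=2$, we obtain
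$$L(u_1^-,u_2^+,u_3^+,\dots,u_n^+)=0=L(u_1^-,u_2^+,u_3^-,\dots,u_n^-).$$
Strict monotonicity forces $u_j^-=u_j^+$ for $j\ge3$. By permuting the indices, this holds for all $j$.

Thus $U=\Phi(p)$ for a symmetry $\Phi$. Finally, $E(f_j^l)^2$ and $E[f_j^l\varphi_j(p_j)]$ both tend to $E\varphi_j(p_j)^2$, which gives convergence in norm. $\square$

For the local part, call a random vector $u$ *separable* if each $u_i$ is a square-integrable function of $(p_i,m_i)$. Put
$$\kappa=1+\sum_{i\ne j}q_{ij}(p_i,p_j),\qquad \|X\|_\kappa=(E\kappa|X|^2)^{1/2}.$$
By A2, $\kappa$ is integrable. So for $X$ with a fixed bound, $\|X\|_\kappa\to0$ as $\|X\|\to0$, uniformly over the sensors.

For separable $u$ and $i\ne j$, A3 gives $E[u_i^2u_j^2/q_{ij}]\le\|u_i\|^2\|u_j\|^2$. The Cauchy–Schwarz inequality then yields, for every random variable $X$,
$$E|Xu_iu_j|\le\|X\|_\kappa\|u_i\|\|u_j\|.\tag{3.2}$$

**Lemma 2** *The null space of $A$ has finite dimension. Under R2, the operator $N=A^*A+B^*B$ is invertible on $\mathcal H$, and the following hold.*

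*(a) If $\bar a$ is a random vector with entries in $[1/(2\Lambda),2\Lambda]$ and $\|\bar a-a\|_\kappa\le c$, then every separable $u$ satisfies*
$$\|u\|\le C\big(\|\bar a\cdot u\|+|E[\chi'(p)u]|\big).$$

*(b) Every composite fuser with $\|f-p\|\le c$ satisfies $R(f)\le CV(f)$.*

**Proof:** The diagonal blocks of $A^*A$ are multiplications by $D_i=E[a_i^2\mid p_i]\in[\Lambda^{-2},\Lambda^2]$. The other blocks have kernels bounded by $\Lambda^2q_{ij}$, so they are compact, as in [5]. Hence $A^*A$ and $N$ are compact perturbations of an invertible operator. The first two claims follow from the Fredholm alternative, since R2 says that $N$ is injective.

(a) Let $b_i(p_i)=E[u_i\mid p_i]$. By A3,
$$\|a\cdot u\|^2=\|Ab\|^2+\sum_i\|a_i(u_i-b_i(p_i))\|^2,\qquad E[\chi'(p)u]=Bb .$$
Since $N$ is invertible, $\|u\|^2\le C(\|a\cdot u\|^2+|Bb|^2)$. To replace $a$ by $\bar a$, we use the identity
$$E\Big[(\bar a\cdot u)\sum_i\frac{a_i^2}{\bar a_i}u_i\Big]-\|a\cdot u\|^2=\sum_{i\ne j}E\Big[\Big(\frac{\bar a_ja_i^2}{\bar a_i}-a_ia_j\Big)u_iu_j\Big],$$
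in which the diagonal terms have cancelled. By (3.2), the right side is at most $C\|\bar a-a\|_\kappa\|u\|^2$ in absolute value. Hence
$$\|u\|^2\le C\big(\|\bar a\cdot u\|\|u\|+|Bb|^2+\|\bar a-a\|_\kappa\|u\|^2\big),$$
which proves (a).

(b) Let $e=f-p$. We write $L(f)=\bar a\cdot e$ as follows. Take $\bar a=a+(L(f)-a\cdot e)e/|e|^2$ if the added vector has length at most $1/(2\Lambda)$, with $\bar a=a$ when $e=0$. Otherwise take the difference quotients obtained by changing one coordinate at a time, with $\bar a_i=a_i$ when $e_i=0$.

The entries of $\bar a$ lie in $[1/(2\Lambda),2\Lambda]$. At every point $p$ of differentiability, $\bar a\to a$ as $e\to0$. So $\|\bar a-a\|_\kappa$ is small when $\|e\|$ is small, uniformly over the sensors. Also $E\chi(f)=E[\chi'(p)e]+O(\|e\|^2)$. Part (a) now gives $\|e\|\le C(V(f)^{1/2}+\|e\|^2)$, and (b) follows. $\square$

**Proof of Theorem 1:** Suppose the system is rigid and (3.1) fails for every $K$. Then there are fusers $f^l$ with $\operatorname{Var}(f^l)\ge v$ and $R(f^l)>lV(f^l)$. Since $R\le n$, we have $V(f^l)\to0$. By Lemma 1 a subsequence converges to a symmetry, which is the identity by R1. This contradicts Lemma 2(b).

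Conversely, assume (3.1) and take $m_i=p_i$. Applying (3.1) to $f=\Phi(p)$ gives R1. For R2, suppose $Ab=0$ and $Bb=0$, and let $f^t$ be $p+tb(p)$ truncated to the cube. By dominated convergence, $R(f^t)/t^2\to\|b\|^2$ and $V(f^t)/t^2\to0$ as $t\to0$. Since $\operatorname{Var}(f^t)\ge v$ for small $t$, we get $b=0$. $\square$

We next show that symmetries are regular and, with one exception, can be removed by finitely many numbers. The continuity argument is a standard one for functional equations [9].

**Lemma 3** *Every symmetry has a continuous version. Its components are all constant, all strictly increasing, or all strictly decreasing.*

**Proof:** Fix $x^\circ\in\Sigma$ and a small cube $Q$ around $(x^\circ_2,\dots,x^\circ_{n-1})$. For almost every $x$ near $x_1^\circ$, the value $\varphi_1(x)$ is the average over $y\in Q$ of
$$G_1\big(\varphi_2(y_2),\dots,\varphi_{n-1}(y_{n-1}),\varphi_n(G_n(x,y))\big).$$
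The map $y_2\mapsto G_n(x,y)$ is bi-Lipschitz. So replacing $\varphi_n$ by a continuous $\psi$ changes the average by at most a constant times $\int|\varphi_n-\psi|$, uniformly in $x$. The average is therefore a uniform limit of continuous functions. The same holds in each coordinate, and the continuous versions satisfy $L\circ\Phi=0$ on all of $\Sigma$.

Suppose $\varphi_i$ is injective in no neighborhood of $x_i^\circ$. Choose distinct indices $j,l\ne i$ and a small interval $I$ around $x_j^\circ$, and fix all other coordinates at their values in $x^\circ$. Take $x>x'$ arbitrarily close to $x_i^\circ$ with $\varphi_i(x)=\varphi_i(x')$.

For each $z\in I$ there are points of $\Sigma$ whose coordinates $(i,j,l)$ have the form $(x,z,y)$ and $(x',z',y)$. Their images under $\Phi$ agree outside coordinate $j$, so $\varphi_j(z')=\varphi_j(z)$. Moreover,
$$\Lambda^{-2}(x-x')\le z'-z\le\Lambda^2(x-x').$$
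By iterating $z\mapsto z'$ we come within $\Lambda^2(x-x')$ of any larger point of $I$ without changing $\varphi_j$. Hence $\varphi_j$ is constant on $I$. This holds for every $j\ne i$, and then also for $i$ by exchanging roles.

Thus the closed subset of $\Sigma$ where some component is not locally injective equals the open subset where all components are locally constant. By connectedness, the components are all constant or all strictly monotone. In the second case, moving along $\Sigma$ in two coordinates at a time shows that they have the same direction. $\square$

**Corollary 1** *Assume A1 and A2, and suppose no decreasing symmetry preserves all the marginals $\mu_i$. Then, for some $l$, the system is rigid with the calibration $\chi_l(x)=(x_i^j-Ep_i^j)_{i\le n,\,j\le l}$.*

**Proof:** The null space of $A$ has finite dimension, and polynomials are dense in each $L^2(\mu_i)$. So R2 holds for all $l$ from some $l_0$ on.

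Suppose R1 fails for all these $l$, with symmetries $\Phi^l$ different from the identity. By Lemma 1, a subsequence converges to a symmetry that preserves every $\mu_i$. By Lemma 3 and the hypothesis, this limit is increasing, so it is the identity. Lemma 2(b), applied with $\chi_{l_0}$, then makes $\Phi^l$ the identity for large $l$ in the subsequence. This is a contradiction. $\square$

## 4 Data Fusion Without Ground Truth

Let $\mathcal F_i$ be a class of functions of $m_i$ with values in $[0,1]$, and let $\mathcal F=\prod_i\mathcal F_i$. Suppose the pseudo-dimensions [1] of the $\mathcal F_i$ sum to at most $d$, where $d\ge1$. As usual, we assume that the minima below are attained and that the classes satisfy the standard measurability conditions. Let $f^*$ minimize $R$ over $\mathcal F$, and put $R^*=R(f^*)$.

We are given $3s$ independent copies of $(m_1,\dots,m_n)$, with $s\ge16$. For $\delta\in(0,1)$ put
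$$\varepsilon=\frac{d\ln s+\ln(1/\delta)}{s}.$$
The method has three steps, each using its own third of the sample. The symbols $\hat E$, $\hat V$ and $\widehat{\operatorname{Var}}$ denote empirical quantities on the third in use. Steps 2 and 3 are used when $L$ is continuously differentiable.

1. **Least violation.** Let $g$ minimize $\hat V$ over $\{f\in\mathcal F:\widehat{\operatorname{Var}}(f)\ge2v\}$, with $g\in\mathcal F$ arbitrary if this set is empty. Put $\sigma^2=\hat V(g)+\varepsilon$.

2. **Recalibration.** Divide $[0,1]$ into $J=\lceil1/\sigma\rceil$ equal intervals. Identify an $n$-tuple $\theta$ of step functions on these intervals with a vector in $\mathbb R^{nJ}$, and write $\theta(g)=(\theta_i(g_i))_i$. Put
$$W_\theta=L(g)-\nabla L(g)\cdot\theta(g),\qquad Z_\theta=\chi(g)-\chi'(g)\theta(g).$$
Let $\hat\theta$ minimize $\hat EW_\theta^2+|\hat EZ_\theta|^2+\varepsilon|\theta|^2$, and put $\tilde g=g-\hat\theta(g)$.

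3. **Regression.** For each $i$, form the label $Y_i=\tau(G_i(\tilde g_{-i}))$ from the other parameters. Find a minimizer of $\hat E(f_i-Y_i)^2$ over $\mathcal F_i$. Let $\hat f_i$ minimize the same cost over all segments joining that minimizer to members of $\mathcal F_i$.

Step 1 is the principle of [14, 15] with a variance constraint. Labeling one view by the others goes back to co-training [4], and the two-stage minimization in Step 3 is Audibert's star estimator [2]. Step 2 reduces the bias of the labels, which then enters the final error only through its square, as nuisance errors do in [6]. The method uses neither $\alpha$ nor $K$.

**Theorem 2** *Assume A1–A3, and let the system be rigid. With probability at least $1-\delta$, the following hold.*

*(i) $R(g)\le C(R^*+\varepsilon)$.*

*(ii) If $L$ is continuously differentiable, then for every $\eta>0$,*
$$R(\hat f)\le(1+\eta)R^*+C_\eta\big((R^*)^2+\varepsilon\big).$$

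*(iii) If H$_\alpha$ holds, then*
$$R(\hat f)\le R^*+C\big((R^*)^{1+\alpha}+\varepsilon\big).$$

*The constants do not depend on the sensors, $\mathcal F$, $s$ or $\delta$.*

**Proof:** Since $R\le n$, we may assume that $R^*+\varepsilon$ is below any fixed constant, which in (ii) may depend on $\eta$. We use a bounded number of events. Dividing $\delta$ among them changes only the constants.

*A uniform deviation bound.* Consider a class of functions bounded by $M$. Suppose that on any $2s$ points, and for every $t\in(0,1)$, it has a maximum-norm $tM$-cover of size at most $(s/t)^{Cd'}$. Then, with probability at least $1-\delta$, every $h$ in the class satisfies
$$|\hat Eh-Eh|\le C\big(\|h\|\sqrt{\varepsilon'}+M\varepsilon'\big),\qquad\varepsilon'=\frac{d'\ln s+\ln(1/\delta)}s.\tag{4.1}$$
Indeed, Theorem 6 of [13] gives this with $(\hat Eh^2)^{1/2}$ in place of $\|h\|$. Applied to $h^2$, it also gives $\hat Eh^2\le2\|h\|^2+CM^2\varepsilon'$.

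The covering condition holds with $d'=d$ for each $\mathcal F_i$, by Theorem 12.2 of [1]. It holds for bounded Lipschitz families with $O(d')$ parameters, and it is preserved by Lipschitz combinations of boundedly many classes.

*The least-violation fuser.* By (4.1), uniformly over $\mathcal F$,
$$|\hat V(f)-V(f)|\le\tfrac12V(f)+C\varepsilon,\qquad|\widehat{\operatorname{Var}}(f)-\operatorname{Var}(f)|\le C\sqrt\varepsilon .$$
Since $R^*+\varepsilon$ is small, $f^*$ is feasible in Step 1 and $\operatorname{Var}(g)\ge3v/2$. Let $e=g-p$. Using $V(f^*)\le CR^*$ and Theorem 1, we get
$$\varepsilon\le\sigma^2\le C(R^*+\varepsilon),\qquad\|e\|\le C\sigma .\tag{4.2}$$
This proves (i). We now condition on the first third of the sample.

*The size of the correction.* Write $u=\hat\theta(g)$, $W=W_{\hat\theta}$ and $Z=Z_{\hat\theta}$. By (4.1), the criterion of Step 2 is at most $C\sigma^2$ at $\theta=0$. Hence
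$$\hat E(\nabla L(g)\cdot u)^2+|\hat E[\chi'(g)u]|^2+|\hat EZ|^2+\varepsilon|\hat\theta|^2\le C\sigma^2 .\tag{4.3}$$
In particular $|\hat\theta|\le M:=C\sigma/\sqrt\varepsilon$, where we take $M\ge1$.

Apply (4.1) with $d'=J$ to the coordinates of $\chi'(g)\theta(g)$ and to $(\nabla L(g)\cdot\psi(g))W_\theta$. Here $\theta$ and $\psi$ range over tuples of step functions bounded by $M$ and by $1$, respectively. Since $\varepsilon'\le2\varepsilon/\sigma$, all these functions satisfy
$$|\hat Eh-Eh|\le C\big(\|h\|\sqrt{\varepsilon/\sigma}+\sqrt\varepsilon\big).\tag{4.4}$$

Next write $\nabla L(g)\cdot\theta(g)=X\cdot\theta$, where $X\in\mathbb R^{nJ}$ and $|X|^2\le n\Lambda^2$. We use the matrix Chernoff bound [18, Theorem 1.1]. It states that the average of $s$ independent positive semidefinite $nJ\times nJ$ matrices, each of mean $I$ and norm at most $\beta$, dominates $I/2$ except with probability at most $nJ\exp(-s/(8\beta))$.

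Apply it to $\Omega^{-1/2}(XX^T+\lambda I)\Omega^{-1/2}$, where $\Omega=EXX^T+\lambda I$ and $\lambda$ is a large constant times $\varepsilon$. Here $\beta=1+n\Lambda^2/\lambda$ and $J\le2\sqrt s$, so the failure probability is small enough. Together with (4.3), this gives
$$\|\nabla L(g)\cdot u\|^2\le2\hat E(\nabla L(g)\cdot u)^2+\lambda|\hat\theta|^2\le C\sigma^2 .$$
By (4.2)–(4.4), also $|E[\chi'(p)u]|\le C\sigma+C\sqrt\sigma\,\|u\|$. For small $\sigma$, Lemma 2(a) applies with $\bar a=\nabla L(g)$ and gives $\|u\|\le C\sigma$.

Thus $\tilde e=\tilde g-p=e-u$ is separable, and $\|\tilde e\|+\|W\|\le C\sigma$. Define its bias $b\in\mathcal H$ by $b_i(p_i)=E[\tilde e_i\mid p_i]$.

*The bias after recalibration.* For every tuple $\psi$ of step functions bounded by $1$, the normal equations of Step 2 read
$$\hat E[(\nabla L(g)\cdot\psi(g))W]+\hat E[\chi'(g)\psi(g)]\cdot\hat EZ=\varepsilon\,\hat\theta\cdot\psi .$$
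The right side is at most $\varepsilon M\sqrt{nJ}\le C\sqrt\varepsilon$ in absolute value.

By (4.4), and by (4.1) for $\chi(g)$, the first and third empirical means are within $C\sqrt\varepsilon$ of their expectations. The second is within $C\sqrt{\varepsilon/\sigma}$ of its expectation, and it multiplies a vector of length at most $C\sigma$. Therefore
$$\big|E[(\nabla L(g)\cdot\psi(g))W]+E[\chi'(g)\psi(g)]\cdot EZ\big|\le C\sqrt\varepsilon .\tag{4.5}$$

In case (ii), set $\alpha=1$. Let $\omega$ be the largest of $\sigma^\alpha$ and the quantities
$$\|\nabla L(p+te)-a\|_\kappa,\qquad\|\nabla(\tau\circ G_i)(p_{-i}+t\tilde e_{-i})-\nabla G_i(p_{-i})\|_\kappa,$$
taken over all $i$ and $t\in[0,1]$. The gradients are bounded and continuous, so $\omega\to0$ as $\sigma\to0$, uniformly over the sensors. In case (iii), $\kappa$ is bounded and $\omega\le C\sigma^\alpha$.

Given $\varphi\in\mathcal H$ with $\|\varphi\|_\alpha\le1$, let $\psi$ take the values of $\varphi$ at the midpoints of the intervals. Then $\|\psi(g)-\varphi(p)\|\le C\omega$. Taylor expansion at $p$ gives
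$$E|W-a\cdot\tilde e|\le C\omega\sigma,\qquad|EZ-Bb|\le C\sigma^2 .$$
By A3, $E[\tilde e\mid p]=b(p)$. So the expression in (4.5) is within $C\omega\sigma$ of $E[(A\varphi)(Ab)]+B\varphi\cdot Bb=\langle N\varphi,b\rangle$. We conclude that, for all $\alpha$-Hölder $\varphi$,
$$|\langle N\varphi,b\rangle|\le C(\omega\sigma+\sqrt\varepsilon)\,\|\varphi\|_\alpha .\tag{4.6}$$

*The bias of the labels.* Fix $i$. Let $h$ be any function of $m_i$ with $\|h\|\le1$, and put $\bar h(p_i)=E[h\mid p_i]$. Define $\Gamma:L^2(\mu_i)\to\mathcal H$ by
$$(\Gamma\bar h)_i=0,\qquad(\Gamma\bar h)_j=E[\partial_jG_i(p_{-i})\,\bar h(p_i)\mid p_j]\quad(j\ne i).$$
We have
$$Y_i-p_i=\sum_{j\ne i}\tilde e_j\int_0^1\partial_j(\tau\circ G_i)(p_{-i}+t\tilde e_{-i})\,dt .$$
By (3.2) and A3,
$$\big|E[h(Y_i-p_i)]-\langle\Gamma\bar h,b\rangle\big|\le C\omega\sigma .\tag{4.7}$$

In case (ii), $\Gamma$ is compact because its kernels are bounded by $\Lambda^2q_{ij}$. Hence the functions $N^{-1}\Gamma\bar h$ all lie within $\eta$, in $\mathcal H$, of a fixed finite set of Lipschitz functions. Since $\|b\|\le C\sigma$, (4.6) gives
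$$|\langle\Gamma\bar h,b\rangle|\le C\eta\sigma+C_\eta(\omega\sigma+\sqrt\varepsilon).$$
We may assume that $\sigma$ is so small that $C_\eta\omega\le\eta$.

In case (iii), let $\xi$ be $\alpha$-Hölder and let $i,j,l$ be distinct. The operator $\phi\mapsto E[\xi(p)\phi(p_i)\mid p_j]$ has the kernel
$$\int\xi(x)\,r_l(x_{-l})\prod_{t\notin\{i,j,l\}}d\mu_t(x_t),\qquad\text{where }x_l=G_l(x_{-l}).$$
This kernel is $\alpha$-Hölder. So the operator maps $L^2$ boundedly into the $\alpha$-Hölder functions, and $E[\xi(p)\mid p_j]$ is $\alpha$-Hölder.

Write $N=D+N_0$, where $D$ is multiplication by $(D_i)_i$. It follows that the $D_i$ are $\alpha$-Hölder, and that $\Gamma$ and $N_0$ map boundedly into the $\alpha$-Hölder functions. The function $\varphi=N^{-1}\Gamma\bar h$ satisfies $\varphi=D^{-1}(\Gamma\bar h-N_0\varphi)$. Hence $\|\varphi\|_\alpha\le C$, and (4.6) applies to it directly.

Combining these bounds with (4.7), we obtain, for every square-integrable function $h$ of $m_i$,
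$$|E[h(Y_i-p_i)]|\le\zeta\|h\|,\qquad\zeta=\begin{cases}C\eta\sigma+C_\eta\sqrt\varepsilon&\text{in case (ii)},\\ C(\sigma^{1+\alpha}+\sqrt\varepsilon)&\text{in case (iii)}.\end{cases}\tag{4.8}$$

*The regression.* Condition on the first two thirds of the sample, and put
$$h=\hat f_i-f_i^*,\qquad\ell=(\hat f_i-Y_i)^2-(f_i^*-Y_i)^2+h^2/18 .$$
The geometric inequality for the star estimator [11, Lemma 1] states that $\hat E\ell\le0$. Since $|\ell|\le C|h|$, (4.1) with $d'=d$ gives $E\ell\le C(\|h\|\sqrt\varepsilon+\varepsilon)$. By (4.8),
$$\begin{aligned}\|\hat f_i-p_i\|^2-\|f_i^*-p_i\|^2&=E\ell-\|h\|^2/18+2E[h(Y_i-p_i)]\\&\le(C\sqrt\varepsilon+2\zeta)\|h\|-\|h\|^2/18+C\varepsilon\\&\le C(\zeta^2+\varepsilon).\end{aligned}$$
Summing over $i$ and using (4.2) proves (iii). After renaming $\eta$, it also proves (ii). $\square$

As in [15], a *basic set* selects one reading for each parameter. The class $\mathcal F_i$ has the *isolation property* if it contains each individual reading, truncated to $[0,1]$. Let $S^*$ be the basic set of least true error. Under the isolation property $R^*\le R(S^*)$, which gives the following.

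**Corollary 2** *Suppose that each $\mathcal F_i$ has the isolation property and that the conditions of Theorem 2(iii) hold. Then, with probability at least $1-\delta$,*
$$R(\hat f)\le R(S^*)+C\big(R(S^*)^{1+\alpha}+\varepsilon\big).$$

This is the comparison with the best sensors sought in [15], now measured against the actual parameter values. We next show that the term $(R^*)^{1+\alpha}$ in Theorem 2 is necessary for every law in Example 1.

**Theorem 3** *Let $L$ and $\mu$ be as in Example 1, let $\chi$ be any calibration, and let $\gamma\in(0,1/2)$. There is $c>0$ with the following property. For every large integer $J$, with $\sigma=1/J$, there are two systems that obey $L$, have state distributions $\mu$ and $\rho\mu$, and have sensors satisfying A3, such that:*

*(a) $\|\rho-1\|_\alpha\le\gamma$, and $E\chi(p)=0$ in both systems;*

*(b) the readings take finitely many values and have the same joint distribution in both systems;*

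*(c) for the class of all composite fusers, $c\sigma^2\le R^*\le n\sigma^2$ in both systems;*

*(d) every composite fuser satisfies $R(f)-R^*\ge c\sigma^{2+2\alpha}$ in at least one of them.*

*If the first system is rigid and $\gamma$ is small, then the bound of Theorem 2(iii) holds in both, with a constant independent of $J$.*

**Proof:** Constants in this proof may depend on $\gamma$. Divide $[0,1]$ into $J$ equal intervals. Each sensor reports the interval containing its parameter, and the sensor for $p_1$ also reports one random bit. The readings thus consist of an interval $I\ni p_1$, a grid cube $Q\ni p_{-1}$, and the bit. Let $t\in[0,1)$ be the relative position of $p_1$ in $I$, and let $I^\circ$ be the middle third of $I$. Call $I$ *central* if $I\subset[1/4,3/4]$.

*Local perturbations.* Suppose $I$ is central and $G_1(Q)$ meets $I^\circ$. Since $G_1$ is Lipschitz, the set $\Delta=\{y\in Q:G_1(y)\in I\}$ contains a cube of side $c\sigma$. In coordinates relative to that cube, take the subcubes $[1/5,2/5]^{n-1}$ and $[3/5,4/5]^{n-1}$. By A1, the values of $t$ on the first exceed those on the second by at least $c$.

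Let $\xi_1,\xi_2$ be functions of $p_{-1}$ supported on these subcubes, with values in $[0,1]$ and Lipschitz constant $C/\sigma$, and equal to $1$ on the concentric cubes of half the side. On $\Delta$ the density of $p_{-1}$ is comparable to $\prod_jy_j(1-y_j)$. By concavity, each factor on the subcubes is at least $c$ times its maximum over $Q$. Hence $E\xi_1$ and $E\xi_2$ are at least $c\,\mu(p_{-1}\in\Delta)$.

A suitable multiple $w_{IQ}$ of $\xi_1/E\xi_1-\xi_2/E\xi_2$ therefore satisfies
$$Ew_{IQ}=0,\qquad E[t\,w_{IQ}]=\mu(p_1\in I^\circ,\ p_{-1}\in Q),\tag{4.9}$$
is bounded by $C$, and has Lipschitz constant $C/\sigma$. If $G_1(Q)$ misses $I^\circ$, put $w_{IQ}=0$, so that (4.9) still holds.

*The two systems.* Let $\beta=c_0\sigma^\alpha$, with $c_0\le1/3$. For coefficients $\lambda_I\in[-1,1]$ that vanish unless $I$ is central, put
$$\rho=1+\beta\sum_{I,Q}\lambda_Iw_{IQ}.$$
The supports are disjoint, so $\|\rho-1\|_\alpha\le Cc_0\le\gamma$ for small $c_0$.

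The condition $E[\rho\chi(p)]=0$ consists of $k$ homogeneous linear equations in the central $\lambda_I$. Choose an extreme point of their solution set in the cube of coefficients. At most $k$ of its coordinates differ from $\pm1$. So $|\lambda_I|=1$ for at least $J/4$ intervals when $J$ is large, and (a) holds.

Given the state, let the bit equal $1$ with probability $t+\beta\lambda_I\mathbf 1_{\{p_1\in I^\circ\}}$ in the first system, and with probability $t$ in the second. By (4.9), each triple of interval, cube and bit has the same probability in both systems. This proves (b).

Reporting midpoints gives $R^*\le n\sigma^2$. Also $R^*\ge c\sigma^2$, because $p_1$ has a bounded density and $m_1$ takes at most $2J$ values. This proves (c).

Let $f'$ and $f''$ be the conditional means of $p_1$ given $m_1$ in the two systems. By (4.9),
$$E[f''-f'\mid I]=\sigma\beta\lambda_I\,\mu_1(I^\circ)/\mu_1(I).$$
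On central intervals, $\mu_1(I^\circ)$ and $\mu_1(I)$ are comparable to $\sigma$. Jensen's inequality gives $\|f''-f'\|^2\ge c\sigma^2\beta^2$. The excess errors of $f$ in the two systems are at least $\|f_1-f'\|^2$ and $\|f_1-f''\|^2$, both computed under the common distribution of $m_1$. The triangle inequality proves (d).

*Uniformity of the upper bound.* The proof of Theorem 2(iii) uses the state distribution only through four things:

- the Hölder norms of the $r_i$;
- the bound $\operatorname{Var}(p)\ge5v/2$;
- inequality (3.1) for fusers with $\operatorname{Var}(f)\ge3v/2$;
- the norm of $N^{-1}$.

Under $\rho\mu$, the density $r_i$ becomes $r_i\rho/\prod_{j\ne i}E[\rho\mid p_j]$, whose Hölder norm is bounded. Variances and squared norms change by factors in $[1-\gamma,1+\gamma]$. The vectors $E[\chi(f)-\chi(p)]$ and $Bb$ change by at most $C\gamma\|f-p\|$ and $C\gamma\|b\|$, with $C$ independent of $\gamma$. For small $\gamma$, all four bounds therefore persist uniformly in $J$. $\square$

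A method that knows the exact distribution of the readings still cannot distinguish these two systems. In one of them, with probability at least $1/2$, its excess error is at least a constant times $(R^*)^{1+\alpha}$.

## 5 Van der Waals Gas

Consider a gas with pressure $P$, temperature $T$ and molar volume $u+b_0$. In units where the gas constant is $1$, the van der Waals law is
$$T=uP+w(u),\qquad w(u)=\frac{a_0u}{(u+b_0)^2},$$
with known $a_0,b_0>0$. Let $(P,u,T)$ range over a compact box on which $u>0$ and $P$ exceeds the critical pressure $a_0/(27b_0^2)$. Then $P+w'(u)>0$, so A1 holds after rescaling, reversing $T$, and extending the law. Both $(P,u)$ and $(P,T)$ are local coordinates on $\Sigma$.

**Theorem 4** *On such a box, for every state distribution satisfying A2 and every admissible $v$, the van der Waals system is rigid with no calibration.*

**Proof:** We first show that smooth functions satisfying
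$$uX(T)=Y(P)\quad\text{on }\Sigma\tag{5.1}$$
vanish identically. Otherwise their reciprocals satisfy $\bar X(uP+w(u))=u\bar Y(P)$ on an open set. Differentiating in $P$ gives $\bar X'(T)=\bar Y'(P)$, so both sides equal a constant $c_1$. Substitution gives $c_1w(u)+c_2=c_3u$, where $\bar X(T)=c_1T+c_2$. Since $w$ is affine on no interval, $c_1=c_2=0$. Then $\bar X=0$, which is impossible.

A nonconstant symmetry is continuous and strictly monotone by Lemma 3, and it satisfies
$$\varphi_3(uP+w(u))=\varphi_2(u)\varphi_1(P)+w(\varphi_2(u)).$$
Integrate in $u$ against a nonnegative smooth function of small support. The left side becomes smooth in $P$, by the change of variable from $u$ to $T$. Since $\varphi_2>0$, it follows that $\varphi_1$ is smooth, and then so is $\varphi_3$.

Differentiating in $P$ gives $u\varphi_3'(T)=\varphi_2(u)\varphi_1'(P)$. A zero of $\varphi_1'$ would make $\varphi_3$ constant on an interval, so neither derivative vanishes. A second differentiation shows that $\varphi_3''/\varphi_3'$ and $\varphi_1''/\varphi_1'$ satisfy (5.1). Hence $\varphi_1=\gamma P+\gamma'$ and $\varphi_3=\lambda T+\lambda'$.

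Comparing coefficients of $P$ gives $\varphi_2=\beta u$ with $\beta=\lambda/\gamma$, and then
$$\lambda w(u)+\lambda'=\gamma'\beta u+w(\beta u).$$
This is an identity between rational functions. The location of the pole gives $\beta=1$, and its leading coefficient gives $\lambda=1$. Then $\lambda'=\gamma'=0$, which proves R1.

An infinitesimal symmetry is locally integrable and satisfies
$$b_3(uP+w(u))=ub_1(P)+(P+w'(u))b_2(u).$$
The same integration shows that $b_1$ and $b_3$ have smooth versions. Differentiating twice in $P$ shows that $b_3''$ and $b_1''$ satisfy (5.1). So $b_1=\gamma P+\gamma'$ and $b_3=\lambda T+\lambda'$. It follows that $b_2=(\lambda-\gamma)u$ and
$$\lambda w(u)+\lambda'=\gamma'u+(\lambda-\gamma)uw'(u).$$
The triple pole at $-b_0$ gives $\lambda=\gamma$, and the double pole then gives $\lambda=0$. Hence $b=0$, which proves R2. $\square$

Theorem 2 therefore applies to the pressure, volume and temperature sensors of such a gas with no reference instrument and no known moments. The ideal gas law $T=uP$ behaves differently. For any state $x^\circ\in\Sigma$ and $\lambda<1$ close to $1$, the maps $x_i\mapsto x_i^\circ(x_i/x_i^\circ)^\lambda$ violate R1 when there is no calibration.

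## 6 Conclusions

We studied fusion without ground truth for uniformly monotone Lipschitz laws, random states, and errors that are independent across parameters. Among fusers with variance bounded below, violation is equivalent to true error exactly when the system is rigid. For rigid systems satisfying H$_\alpha$, a three-step method matches the best composite fuser in a given class up to a sampling term and an excess of order $(R^*)^{1+\alpha}$. This order is optimal in the worst case.

Several questions remain. The constant in Theorem 1 comes from a compactness argument, and explicit values for particular laws would be useful. We have not addressed the computational cost of the minimizations. Laws with jumps or discrete parameters, which are allowed in [15], fall outside A1. It is also of interest whether a similar guarantee holds against fusers that estimate each parameter from the readings of all parameters.
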